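# Two-Sided Color Guarantees for Matchings via Convex Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x$ be a fractional matching in a loopless multigraph whose edges are partitioned into color classes $E_1,\dots,E_k$. It is known that $\frac12x$ is a convex combination of matchings with at most $\lceil x(E_j)\rceil$ edges of each color $j$. We ask whether such a decomposition can also protect every color from below. We show that $\frac25x$ is a convex combination of matchings in which every color $j$ receives the floor or the ceiling of $\frac25x(E_j)$ edges. Likewise, any point of a matroid polytope on the edges with fractional degrees at most $\frac25$ is a convex combination of independent matchings. The constant cannot exceed $\frac12$, and we do not close this gap. For the factor $\frac12$ itself we obtain between $\lfloor x(E_j)/2\rfloor-1$ and $\lceil (x(E_j)+1)/2\rceil$ edges of every color. For rational input, all decompositions are computed in deterministic polynomial time. In particular, if the maximum degree is $\Delta$ and every color has at least $\frac52\Delta$ edges, we find a full rainbow matching whose profit is at least the sum of the average profits of the colors.

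## 1 Introduction

The spectrum of an optical network is divided into bands, and interference limits the number of connections that each band can carry. Suppose that the bands are leased to different customers. A schedule of high total value may leave some bands completely unused, and their owners will not accept it. The operator would like a schedule that respects the limits, has high value, and gives each band its share. The first two requirements define the following problem.

**Bounded Color Matching (BCM):** We are given a graph $G=(V,E)$, a partition $E=E_1\cup\dots\cup E_k$ into color classes, positive integers $w_j$ and profits $p_e\ge0$. We seek a matching $M$ of maximum profit with $|M\cap E_j|\le w_j$ for all $j$.

Our graphs may have parallel edges but no loops, all data are rational, and $k$ is unrestricted. We write $\delta(v)$ for the set of edges at $v$, $\mathbf 1_S$ for the indicator vector of $S$, and $x(S)=\sum_{e\in S}x_e$. The *load* of $v$ is $x(\delta(v))$. A *fractional matching* is a vector $x\ge0$ with all loads at most 1. A matching is *full rainbow* if it has exactly one edge of each color.

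The natural relaxation of BCM is

$$\max\{p^Tx:\ x\text{ is a fractional matching},\ x(E_j)\le w_j\ \ \forall j\}.\tag{1}$$

Stamoulis [21] gave a $\frac12$-approximation relative to (1), matching its integrality gap. His algorithm writes half of an optimal extreme point as a convex combination of feasible matchings, by the iterated packing method of Parekh [18]. Parekh and Pritchard [19] obtained this independently and extended it to hypergraphs; see also Chan and Lau [10]. These decompositions keep $|M\cap E_j|\le\lceil x(E_j)\rceil$. Color $j$ gets $\frac12x(E_j)$ edges on average, but no lower bound is maintained for an individual matching.

This suggests our question. Call a convex decomposition $\alpha x=\sum_i\lambda_i\mathbf 1_{M_i}$ into matchings *fair* if

$$\lfloor\alpha x(E_j)\rfloor\le|M_i\cap E_j|\le\lceil\alpha x(E_j)\rceil\qquad\text{for all }i,j.\tag{2}$$

For which $\alpha$ can we always find a fair decomposition, and how close to fair can we get at $\alpha=\frac12$?

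For colors of large mass, good approximate answers are known. Randomized rounding gives Chernoff-type bounds on every color class [11], and has been applied to proportionally fair matchings in [12]. For bipartite multigraphs, Balasubramanian, Kalyanasundaram and Velauthapillai [7] recently gave a deterministic rounding in which every color loses $O(\log|E|)$, with no multiplicative loss. These results do not protect all colors at once when there are many colors of constant mass.

The basic case of (2) has $\alpha x(E_j)=1$ for every $j$, and asks for a distribution on full rainbow matchings with prescribed marginals. A single full rainbow matching exists whenever $\alpha\le\frac12$, by a theorem of Aharoni, Berger and Meshulam [2]; see also [4], and [1] for matroids. That proof is topological, and gives neither an efficient algorithm nor any control of marginals or profit. Annamalai's algorithm [6] finds such a matching for every fixed $\alpha<\frac13$, again without profits.

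Profits are handled by the weighted independent transversals of Aharoni, Berger and Ziv [3], made algorithmic by Graf, Harris and Haxell [14]. Applied to the line graph, their results cover every fixed $\alpha<\frac14$. Since two adjacent edges have only three endpoints, one expects an adaptation of their argument to reach $\frac13$. Finally, iterative relaxation [15, 17] preserves both the color counts and the profit, but returns a subgraph of maximum degree two instead of a matching.

**Our Contribution:** We give two deterministic polynomial time decompositions for general graphs.

- For every fractional matching $x$, the vector $\frac25x$ has a fair decomposition. The colors may be replaced by any laminar family of two-sided integer constraints, or by any matroid (Theorem 2). No factor above $\frac12$ is possible (Proposition 1).
- The vector $\frac12x$ has a decomposition in which color $j$ always gets between $\lfloor x(E_j)/2\rfloor-1$ and $\lceil(x(E_j)+1)/2\rceil$ edges (Theorem 3). This strengthens the result of [21]: we keep the optimal LP-relative ratio $\frac12$ for BCM, and every color receives half of its fractional share up to an additive constant.

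To the best of our knowledge, $\frac25$ exceeds all previously published constants for full rainbow matchings with prescribed marginals, and all published algorithmic constants even without profits. It does not reach the constant $\frac12$ known for the mere existence of one full rainbow matching. Whether fair decompositions always exist at $\frac12$ remains open.

Our proofs use iterative relaxation [16], with an initial token distribution taken from [8, 15]. The obstacle is a path of vertices of degree two, whose constraints cannot simply be dropped. We replace the constraints of two *adjacent* such vertices by their sum. Aggregation of constraints appears in other rounding algorithms, e.g. [9]. The point here is that adjacency keeps the sum affordable in the counting argument, whichever edges disappear later.

## 2 A $\frac25$ Decomposition Based on Merging Degree Constraints

We use the algorithmic form of Carathéodory's theorem.

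**Theorem 1 (Grötschel, Lovász and Schrijver [22]).** *Let $P\subseteq\mathbb R^n$ be a polytope given by a separation oracle and defined by rational inequalities, each of encoding length at most $\varphi$. A rational point $z\in P$ can be written as a convex combination of at most $n+1$ extreme points of $P$, in time polynomial in $n$, $\varphi$ and the encoding length of $z$.*

Both of our algorithms have the following form. There is a set of *states*, and each state $s$ has a polytope $P_s\subseteq[0,1]^E$ with inequalities of polynomial encoding length and polynomial time separation. A polynomial time *rule* takes a state $s$ and a non-integral extreme point $z$ of $P_s$, and returns a state $s'$ with $z\in P_{s'}$. A *run* starts in a state $s_0$. It repeatedly picks any extreme point of the current polytope and applies the rule. When the point picked is integral, the run stops and outputs it.

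**Lemma 1.** *If the length of all runs is polynomially bounded, then any rational $y\in P_{s_0}$ can be written in polynomial time as a convex combination of outputs of runs.*

*Proof.* We maintain a convex combination equal to $y$ in which every point is labeled by a state and is an extreme point of that state's polytope. Theorem 1 provides the first one. In each round, apply the rule to every non-integral point, and decompose that point in its new polytope by Theorem 1. Then discard points by Gaussian elimination until the rest are affinely independent, keeping their labels and a convex combination equal to $y$.

At most $|E|+1$ points remain. They are extreme points, so they have polynomial encoding length. So do the multipliers, which are uniquely determined by these points and $y$. Each round advances every surviving unfinished run, so there are polynomially many rounds. ∎

We treat the colors as a special case of a more general side constraint. Call $Q\subseteq[0,1]^E$ a *side polytope* if it is of one of two kinds:

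- $Q=\{z\in[0,1]^E: a_S\le z(S)\le b_S\ \ \forall S\in\mathcal L\}$, where $\mathcal L$ is a laminar family and the $a_S,b_S$ are integers;
- $Q=\{z\ge0: z(S)\le r(S)\ \ \forall S\subseteq E\}$, where $r$ is the rank function of a matroid given by an independence oracle.

Both kinds admit polynomial time separation [22]. The only other property we need is standard.

**Lemma 2.** *Let $z\in Q$ and $F=\{e:0<z_e<1\}$. There are disjoint sets $A_1,\dots,A_m\subseteq F$ with $z(A_i)\ge1$ such that the following holds. If $h$ is supported on $F$ and $h(A_i)=0$ for all $i$, then $z\pm\varepsilon h\in Q$ for small $\varepsilon>0$.*

*Proof.* The indicator vectors of the sets $S$ whose constraints are tight at $z$ are spanned by those of a laminar family $\mathcal T$ of tight sets. This is immediate for the first kind. For the second, uncrossing gives a chain with this property [16]. From each $S\in\mathcal T$ remove the smaller members of $\mathcal T$ that it contains and the edges outside $F$. Let the $A_i$ be the nonempty sets obtained. They are disjoint, and each $z(A_i)$ is a positive integer. A vector $h$ as in the statement preserves all tight constraints. ∎

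We now describe the algorithm. A state consists of an edge set $H\subseteq E$ and a partition $\mathcal B$ of $V$ into *blocks* of size one or two. Degrees are taken in $H$. A block is *active* if it contains a vertex of degree at least two. Vertices outside the active blocks are *idle*; they have degree at most one and need no constraint. A vertex is *thin* if it has degree exactly two and forms a block by itself. The polytope of the state is

$$P(H,\mathcal B)=\Big\{z\in Q:\ z_e=0\ \ \forall e\notin H,\quad\sum_{v\in U}z(\delta(v))\le\tfrac25|U|\ \ \text{for all active }U\in\mathcal B\Big\}.$$

Initially $H=E$ and all blocks are singletons. Given a non-integral extreme point $z$, the rule applies the first possible step below.

1. If $z_e=0$ for some $e\in H$, delete $e$ from $H$.
2. If an edge of $H$ joins two thin vertices $u,v$, merge them into the block $\{u,v\}$.

The point $z$ stays feasible. Step 1 creates no active block, and Step 2 replaces two constraints by their sum. A run has at most $|E|+|V|/2$ steps.

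**Lemma 3.** *In every state of a run, the two vertices of an active pair are adjacent in $H$ and their degrees sum to 3 or 4. Moreover, every integral point of $P(H,\mathcal B)$ is the indicator vector of a matching.*

*Proof.* When a pair is formed, both vertices have degree two and share an edge $e$. Afterwards edges are only deleted. While the pair is active, one of its vertices still has both of its edges, including $e$. This proves the first claim.

A vertex of degree at least two lies in an active block, so its load is at most $\frac45$. At an integral point its load is therefore zero. Every other vertex has degree at most one. ∎

It remains to show that the rule is always defined.

**Lemma 4.** *If $z$ is a non-integral extreme point of $P(H,\mathcal B)$, then Step 1 or Step 2 applies.*

*Proof.* Suppose that neither applies. Then $z$ is positive on $H$ and no two thin vertices are adjacent. Let $F\ne\emptyset$ and $A_1,\dots,A_m$ be as in Lemma 2, so that $m\le z(F)$. Let $c$ be the number of active blocks. Every edge of $H$ meeting an active block has value at most $\frac45$, and hence lies in $F$.

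For an active block $U$, put $g_U=\sum_{v\in U}\mathbf 1_{\delta(v)\cap F}$. The vectors $\mathbf 1_{A_i}$ and $g_U$ span $\mathbb R^F$. Otherwise a nonzero $h$ orthogonal to all of them would give $z\pm\varepsilon h\in P(H,\mathcal B)$. Therefore

$$|F|\le m+c.\tag{3}$$

Let every edge $e\in F$ give $(1-z_e)/2$ tokens to each endpoint, for a total of $|F|-z(F)$. Then, along each edge of $H$ with a thin endpoint, move $\frac1{10}$ of a token to that endpoint from the other one, which is not thin. We count the final holdings.

*A thin vertex* holds at least
$$\tfrac12\big(2-\tfrac25\big)+\tfrac2{10}=1.$$

*A singleton of degree $d\ge3$* holds at least
$$\tfrac12\big(d-\tfrac25\big)-\tfrac d{10}=\tfrac{2d-1}5\ge1.$$

*An active pair with degree sum $d$* contains an edge and has $d\ge3$, by Lemma 3. At most $d-2$ edges leave it, so it holds at least
$$\tfrac12\big(d-\tfrac45\big)-\tfrac{d-2}{10}=\tfrac{2d-1}5\ge1.$$

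*An idle vertex* that meets no edge of $F$ receives and gives nothing. If it meets $e\in F$, it receives $(1-z_e)/2>0$. It gives away $\frac1{10}$ only if the other endpoint of $e$ is thin. In that case $z_e\le\frac25$, so it has received at least $\frac3{10}$. Either way it keeps a positive amount.

Summing, we get $|F|-z(F)\ge c$, and thus $|F|\ge z(F)+c\ge m+c$. By (3), equality holds throughout. This has two consequences. No edge of $F$ has an idle endpoint, and $z(F)=m$, which forces the sets $A_i$ to partition $F$. Hence

$$\sum_{U\text{ active}}g_U=2\cdot\mathbf 1_F=2\sum_{i=1}^m\mathbf 1_{A_i}.$$

So our $m+c=|F|$ vectors are linearly dependent and cannot span $\mathbb R^F$, a contradiction. ∎

Lemmas 1, 3 and 4 together prove our main result.

**Theorem 2.** *Let $G$ be a loopless multigraph and $Q$ a side polytope on its edges. Let $y\in Q$ be rational, with $y(\delta(v))\le\frac25$ for all $v$. In deterministic polynomial time we can write $y$ as a convex combination of indicator vectors of matchings, all of which lie in $Q$.*

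For any profit vector $p$, of arbitrary signs, one of these matchings has profit at least $p^Ty$. In the matroid case, if $y(E)=r(E)$, then every matching with a positive multiplier is a basis.

**Corollary 1.** *For every fractional matching $x$, we can compute a fair decomposition of $\frac25x$ in polynomial time. Given profits $p\ge0$, we can also ensure that every matching $M$ in it satisfies, for every color $j$,*
$$p(M\cap E_j)\ \ge\ \tfrac25\sum_{e\in E_j}p_ex_e-\max_{e\in E_j}p_e.$$

*Proof.* Let $y=\frac25x$. As in Shmoys and Tardos [20], sort each color class by non-increasing profit. Let $\mathcal L$ consist of all initial segments of all classes, with bounds $\lfloor y(S)\rfloor$ and $\lceil y(S)\rceil$. Apply Theorem 2. Since $E_j\in\mathcal L$, the decomposition is fair.

Let the profits in $E_j$ be $p_1\ge\dots\ge p_t$, put $p_{t+1}=0$, and let $S_i$ be the first $i$ edges. Then
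$$p(M\cap E_j)-\sum_{e\in E_j}p_ey_e=\sum_{i=1}^t(p_i-p_{i+1})\big(|M\cap S_i|-y(S_i)\big)\ge-p_1.\qquad∎$$

**Corollary 2.** *Suppose that $G$ has maximum degree $\Delta\ge1$ and $|E_j|\ge\frac52\Delta$ for all $j$. In deterministic polynomial time we can compute a distribution on full rainbow matchings in which each $e\in E_j$ appears with probability exactly $1/|E_j|$. For any profits $p$, one of these matchings has profit at least $\sum_jp(E_j)/|E_j|$.*

*Proof.* Set $y_e=1/|E_j|$ for $e\in E_j$, and apply Theorem 2 with the constraints $z(E_j)=1$. ∎

Beyond $\frac12$ these results fail. The gadget below is the smallest double star; double stars were used as obstructions to full rainbow matchings in [13].

**Proposition 1.** *Fix $\alpha\in(\frac12,1]$. There is a fractional matching $x$ for which $\alpha x$ has no fair decomposition. Moreover, it is NP-complete to decide whether a bipartite multigraph has a full rainbow matching, even given a vector $y\ge0$ with all loads at most $\alpha$ and $y(E_j)=1$ for all $j$.*

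*Proof.* Color a 4-cycle alternately with two colors and let $x\equiv\frac12$. A matching satisfying (2) has at most one edge of each color, and hence at most one edge in total. But $\alpha x(E)=2\alpha>1$.

For the second claim, membership in NP is clear. View an instance of 3-dimensional matching as a bipartite multigraph, with the triple $(a,b,j)$ as an edge $ab$ of color $j$. Its solutions are the full rainbow matchings. Choose an integer $N\ge\max\{2|E|,1/(\alpha-\frac12)\}$ and give each edge the value $1/N$.

For each color $j$, add $N-|E_j|$ new disjoint paths with three edges. The middle edge of each path has color $j$ and value $1/N$. The two outer edges have value $\frac12$ and share a color used nowhere else. Now every color has mass 1 and all loads are at most $\alpha$. A full rainbow matching must use an outer edge of every new path, so it uses no middle edge. The new instance is therefore solvable exactly when the original one is. ∎

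## 3 A $\frac12$ Decomposition Based on Two Rounds of Rounding

We now keep the factor $\frac12$ and allow a constant additive error. In the first round we decompose $x$ itself into edge sets whose components have at most two edges. In the second round we halve each such set. Resolving conflicts in successive rounds follows an idea from Alon's work on strong coloring [5].

Let $x$ be a fractional matching, and put $a_j=\lfloor x(E_j)\rfloor$ and $b_j=\lceil x(E_j)\rceil$. A state records some coordinates fixed to 0 or 1, a set $R$ of *released* vertices, and a set $D$ of *dropped* colors. Its polytope consists of all $z\in[0,1]^E$ that agree with the fixed coordinates and satisfy

$$z(\delta(v))\le1\quad\forall v\notin R,\qquad a_j\le z(E_j)\le b_j\quad\forall j\notin D.$$

Initially nothing is fixed and $R=D=\emptyset$, so $x$ is feasible. Given a non-integral extreme point $z$ with set of fractional edges $F$, the rule applies the first possible step below.

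1. If a coordinate of $z$ is integral but not yet fixed, fix it.
2. If a color $j\notin D$ has $|F\cap E_j|\le2$, or has $|F\cap E_j|=3$ and $z(F\cap E_j)=2$, add it to $D$.
3. If a vertex $v\notin R$ meets exactly two edges of the support of $z$, and neither leads to $R$, add $v$ to $R$.

Each step keeps $z$ feasible, and a run has at most $|E|+k+|V|$ steps.

**Lemma 5.** *At every non-integral extreme point, one of the three steps applies.*

*Proof.* Suppose that none applies. Let $T$ be the set of vertices outside $R$ that have load 1 and meet $F$. Let $J$ be the set of colors $j\notin D$ with $z(E_j)\in\{a_j,b_j\}$. Since $z$ is an extreme point, the vectors $\mathbf 1_{\delta(v)\cap F}$ for $v\in T$ and $\mathbf 1_{E_j\cap F}$ for $j\in J$ span $\mathbb R^F$. In particular, $|F|\le|T|+|J|$.

Since Step 2 does not apply, every $j\in J$ has at least three edges in $F$, so $|J|\le\frac13|F|$. If $j\in J$ has exactly three, their total value is 1 or 2, and Step 2 excludes the value 2.

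At a vertex of $T$, all edges of the support are fractional and there are at least two of them. Let each edge of $F$ split two tokens equally among its endpoints in $T$, if it has any. A vertex of $T$ with three or more such edges gets at least three tokens. A vertex of $T$ with exactly two has an edge leading to $R$, since Step 3 does not apply. That edge gives it two tokens, so it also gets at least three. Hence $|T|\le\frac23|F|$.

Both bounds must therefore be equalities. The colors in $J$ then partition $F$ into triples of value 1, so $z(F)=\frac13|F|$ and

$$\sum_{v\in T}z(\delta(v)\cap F)=|T|=2z(F).$$

Thus every edge of $F$ has both endpoints in $T$, which gives $\sum_{v\in T}\mathbf 1_{\delta(v)\cap F}=2\sum_{j\in J}\mathbf 1_{E_j\cap F}$. Our $|F|$ spanning vectors are linearly dependent, a contradiction. ∎

**Lemma 6.** *If $\mathbf 1_Z$ is the output of a run, then every component of $Z$ has at most two edges, and $a_j-2\le|Z\cap E_j|\le b_j+1$ for all $j$.*

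*Proof.* When a vertex is released, all zero coordinates have already been fixed. Hence the vertices of $R$ have degree at most two in $Z$, and no edge of $Z$ joins two of them. All other vertices have degree at most one. This proves the first claim.

The second claim is clear for colors that are never dropped. Suppose that $j$ is dropped when it has $n$ edges fixed to 1 and $f$ fractional edges of total value $s$. Then

$$a_j\le n+s\le b_j\qquad\text{and}\qquad n\le|Z\cap E_j|\le n+f.$$

In both cases of Step 2 we have $s\le2$ and $f-s<2$. Therefore $n\ge a_j-2$ and $n+f<b_j+2$. As $n+f$ is an integer, it is at most $b_j+1$. ∎

**Theorem 3.** *Let $x$ be a rational fractional matching in an edge-colored loopless multigraph. In deterministic polynomial time we can write $\frac12x$ as a convex combination of matchings $M$, each satisfying*
$$\Big\lfloor\frac{x(E_j)}2\Big\rfloor-1\ \le\ |M\cap E_j|\ \le\ \Big\lceil\frac{x(E_j)+1}2\Big\rceil\qquad\text{for all }j.$$
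*If $x$ is optimal for (1), then all of these matchings are feasible for BCM, and one of them has profit at least $\frac12p^Tx$.*

*Proof.* By Lemmas 1 and 5, we can write $x$ as a convex combination of vectors $\mathbf 1_Z$ with $Z$ as in Lemma 6. For each $Z$, consider the polytope of all $z\in[0,1]^Z$ satisfying

$$z(K)\le1\ \ \text{for each component }K\text{ of }Z,\qquad\Big\lfloor\frac{|Z\cap E_j|}2\Big\rfloor\le z(Z\cap E_j)\le\Big\lceil\frac{|Z\cap E_j|}2\Big\rceil\ \ \forall j.$$

It contains $\frac12\mathbf 1_Z$, because components have at most two edges. Each edge lies in one component and one color class, so the constraint matrix is the incidence matrix of a bipartite multigraph. It is totally unimodular, and the extreme points are integral. They are matchings, since they use at most one edge of each component.

Decompose each $\frac12\mathbf 1_Z$ by Theorem 1 and combine the results. By Lemma 6, every matching obtained has between $\lfloor(a_j-2)/2\rfloor$ and $\lceil(b_j+1)/2\rceil$ edges of color $j$, and these are the stated bounds.

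Finally, if $x(E_j)\le w_j$ for a positive integer $w_j$, then $\lceil(x(E_j)+1)/2\rceil\le\lceil(w_j+1)/2\rceil\le w_j$. The claim on the profit follows by averaging. ∎
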